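# Oracle Regularization for High-Dimensional Restricted Boltzmann Machines

Claude

*Autonomous unpublished manuscript*

## Abstract

Wang and Klabjan showed that $L^2$ plus adaptive $L^1$ regularization has the oracle property for a restricted Boltzmann machine (RBM) of fixed size, assuming that its parameters are identifiable. We prove the oracle property for bounded-degree RBMs with an unknown number of hidden nodes and far more parameters than data examples. Identifiability is derived from explicit separation conditions on the hidden nodes. For every parameter value satisfying one of them, $O(\log J)$ examples recover the number of hidden nodes, all edges and, to any fixed accuracy, all weights. Here $J$ is the number of visible nodes, and the order $\log J$ is optimal. Recovery needs no pure children, sign constraints, genericity or correlation decay. Regularized retraining then attains the inverse Fisher information of the true network. With $N$ examples, this holds for $\log J=o(\sqrt N)$ under weak coupling, and for polynomially growing $J$ under any coupling.

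## 1 Introduction

Restricted Boltzmann machines explain binary data through a layer of hidden nodes, and their weights are routinely read as learned features. This reading is justified only if training can find the network that generated the data. Wang and Klabjan (2017, Proposition 1) gave such a guarantee for $L^2$ plus adaptive $L^1$ regularization ($L^2+AL^1$). Their estimate selects the nonzero parameters, and it is asymptotically normal with the covariance available to an oracle who knows which parameters are nonzero.

That result keeps the network fixed as $N\to\infty$. It also assumes that different parameters give different distributions, and it needs an invertible Fisher information matrix. These assumptions are hard to check, and the fitted model loses identifiability once it has a spare hidden node with a free bias. There is a further obstacle in high dimensions. Hidden nodes can cancel one another, so the known methods with logarithmic sample size generally learn only the visible distribution or its dependence graph.

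We make three contributions: (1) we give explicit conditions under which an RBM is identifiable, with Fisher information bounded below uniformly in its size; (2) we construct a pilot estimate that recovers the whole hidden layer from $O(\log J)$ examples; (3) we prove the oracle property of $L^2+AL^1$ retraining from this pilot, in growing dimension and with any number of spare hidden nodes. To our knowledge, this is the first recovery guarantee with logarithmic sample size for an RBM hidden layer that may have overlapping nodes, short cycles and strong weights of both signs.

Section 2 discusses earlier work, and Section 3 describes the networks and the estimates. Section 4 states the main results. Section 5 extends them to very wide networks, and Section 6 concludes. All proofs are in the supplementary material after the references.

## 2 Related Works

The adaptive LASSO is due to Zou (2006). Fan and Peng (2004) proved oracle properties for regular likelihoods with $o(N^{1/5})$ parameters. Penalized selection without identifiability was studied in fixed dimension by Dinh and Ho (2020) and Ho and Dinh (2021) for feedforward networks, and by Yoshida and Yoshida (2023) for general models.

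Cueto, Morton, and Sturmfels (2010) and Montúfar and Morton (2017) determined the dimension of the RBM. Oneto and Vannieuwenhoven (2023) obtained generic identifiability from Kruskal's condition. Generic statements about the full model need not cover sparse weights, which form a null set. Gu (2025) identifies the graph in a broad family of bipartite models when every hidden node has two pure children, that is, visible nodes attached to no other hidden node. Lee and Gu (2025) replace pure children by two triangular blocks. Both conditions allow at most $J/2$ hidden nodes. Ours allow many more, but require larger degrees.

In high dimensions, Bresler, Koehler, and Moitra (2019), Goel, Klivans, and Koehler (2020), and Bresler and Buhai (2020) learn the visible marginal of an RBM, or its neighborhoods, as a Markov random field. They do not recover the hidden nodes, and the first of these papers shows that this is impossible in general. Bresler, Mossel, and Sly (2013) recover well-separated missing vertices of a Markov random field. Anandkumar and Valluvan (2013) recover latent graphs with large girth and correlation decay.

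We borrow several ideas. Our conditioning test follows Bresler, Mossel, and Sly (2013). Private sets resemble the singly coupled sets of Jernite, Halpern, and Sontag (2013). Lemma 1 builds on the independence of product tensors that differ in many factors; see Lovitz and Petrov (2023). Lemma 2 is a form of the classical independence of sigmoids (Sussmann 1992; Fefferman 1994; Fukumizu 1996). Lemma 6 follows the contraction method of Dobrushin (1968) and Gross (1981). We prove the versions that we use.

## 3 RBM Regularization

An RBM with $J\ge2$ visible nodes, $I$ hidden nodes and parameters $\vartheta=(b,c,W)$ has visible distribution

$$
P(v|\vartheta)\propto e^{f_\vartheta(v)},\qquad f_\vartheta(v)=b^Tv+\sum_{i=1}^I\zeta(c_i+W_{i\cdot}v),\qquad v\in\{0,1\}^J, \tag{1}
$$

where $\zeta(z)=\log(1+e^z)$. We write $\sigma=\zeta'$ for the sigmoid. The examples $v^{(1)},\dots,v^{(N)}$ are i.i.d. from $P=P(\cdot|\theta)$, and $f=f_\theta$.

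Since $\zeta(z)-\zeta(-z)=z$, a *flip* $(c_i,W_{i\cdot})\mapsto-(c_i,W_{i\cdot})$ can be absorbed into $b$. We therefore take every true row to be nonzero, with its first nonzero entry positive. Estimates are compared with $\theta$ after relabelling the hidden nodes.

Let $S_i$ be the support of $W_{i\cdot}$, and let $V_j=\{j\}\cup\bigcup_{S_i\ni j}S_i$. Put $\Delta_jF=F|_{v_j=1}-F|_{v_j=0}$ and $\Delta_T=\prod_{j\in T}\Delta_j$. The conditional log-odds of $v_j$ given the other visible nodes is $g_j=\Delta_jf$. It depends only on the coordinates in $V_j\setminus\{j\}$.

### 3.1 Separated Networks

Fix constants $d\ge2$, $m\ge1$, $B_0$ and $0<\alpha\le1\le B$. We always assume the following bounds.

**(A)** Each $S_i$ has at most $d$ elements, and each visible node lies in at most $m$ supports. Nonzero weights satisfy $\alpha\le|W_{ij}|\le B$. Biases are at most $B_0$ in absolute value.

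We also assume one of two separation conditions. A subset of $S_i$ is *private* if it is contained in no other node's support.

**(S1)** Any two of the $2I+1$ vectors $0,\pm W_{1\cdot},\dots,\pm W_{I\cdot}$ differ by at least $\alpha$ in each of at least $2m4^m$ coordinates.

**(S2)** For a fixed $t\ge2$, each $S_i$ contains two disjoint private sets of size $t$, and $|S_i|\ge4^t+2t+1$.

Condition (S1) allows any pattern of overlaps, including identical or nested supports and fully connected networks. Under (S1) we put $t=1$.

Condition (S2) concerns only the graph. With $t=2$, it covers every graph without 4-cycles whose hidden degrees are at least 21. It also covers the network with one hidden node on each $5\times5$ patch of an image, because both pairs of opposite corners of a patch are private.

Throughout, $C$ denotes constants depending only on the fixed constants in our assumptions. They never depend on $J$, $I$ or $N$.

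### 3.2 The Pilot Estimate

Adaptive regularization needs a preliminary estimate. Let $\hat P_V$ be the empirical distribution of $v_V$, and define

$$
\hat\Gamma(T)=\min_{|U|\le md}\ \max_{V\supseteq T\cup U,\ |V|\le3md}\ \|\Delta_T\log\hat P_V\|_\infty . \tag{2}
$$

The algorithm fits several small models. Each has a parameter $\xi$, ranging over the compact set $\Xi$ allowed by our assumptions, and predicts a table $Y(\xi)$ of bounded size. To *fit* an observed table $\hat Y$, we take the least-squares solution $\bar\xi$ over an $N^{-1/2}$-net of $\Xi$. Keeping its supports, we then make one Gauss–Newton step,

$$
\hat\xi=\bar\xi+Y'(\bar\xi)^+(\hat Y-Y(\bar\xi)), \tag{3}
$$

where $Y'$ is the Jacobian and $+$ denotes the pseudoinverse.

> **Algorithm 1.** (Pilot estimate $\hat\theta$)
>
> 1. Call a set $T$ with $2\le|T|\le t+1$ *linked* if $\hat\Gamma(T)>(\log J/N)^{1/4}$. Put $\hat V_j=\{j\}\cup\{k:\{j,k\}\text{ is linked}\}$ and $\hat g_j=\Delta_j\log\hat P_{\hat V_j}$.
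> 2. Under (S1), fit each $\hat g_j$ by a visible bias and at most $m$ hidden nodes whose supports contain $j$ and lie in $\hat V_j$. Keep the nodes whose support has smallest element $j$.
> 3. Under (S2), form $L(T)=T\cup\{k:T\cup\{k\}\text{ is linked}\}$ for each linked set $T$ of size $t$. Take the inclusion-minimal sets $L(T)$ as supports. For each support $S$, let $T_1,T_2$ be its lexicographically first pair of disjoint private $t$-sets. Fit one node $u=\zeta(c+w\cdot v_S)$ by matching $\Delta_Tu$ to $\Delta_{T\setminus\{j\}}\hat g_j$ for $T=T_1,T_2$. Here $j=\min T$, and coordinates outside $S$ are set to zero.
> 4. Set $\hat b_j=\hat g_j(0)-\sum_i[\zeta(\hat c_i+\hat W_{ij})-\zeta(\hat c_i)]$.

If a step is undefined, the output is arbitrary. The algorithm is not given $I$, and it uses at most $(JN)^C$ arithmetic operations and elementary function evaluations.

### 3.3 Weight Decay Regularization

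We may add to the pilot any number of spare hidden nodes with zero weights and biases. Let $l(\vartheta)=N^{-1}\sum_n\log P(v^{(n)}|\vartheta)$. The $L^2+AL^1$ objective is

$$
l(\vartheta)-\frac1N\sum_{i,j}\left(\lambda_{ij}W_{ij}^2+\mu_{ij}|W_{ij}|\right), \tag{4}
$$

with nonnegative coefficients. A data-driven choice, for fixed $\lambda\ge0$ and $\mu>0$, is

$$
\lambda_{ij}=\lambda,\qquad \mu_{ij}=\frac{\mu}{|\hat W_{ij}|+1/N}. \tag{5}
$$

Starting from $\hat\theta$, we run $K$ proximal gradient steps of size $\eta$. Each is an exact gradient ascent step on the smooth part of (4), followed by soft-thresholding of $W_{ij}$ at level $\eta\mu_{ij}/N$. The result is $\tilde\theta$. The pilot finds the graph, and retraining preserves it while making the estimate efficient.

## 4 Theoretical Considerations

Let $A$ index the nonzero weights and all biases of the true network. Let $\mathcal I$ be the Fisher information of one example for $\theta_A$, when all other weights are known to vanish. In asymptotic statements, $\theta$, $J$ and $I$ may vary with $N$. A *contrast* is a deterministic sequence $a\in\mathbb R^A$ with $\|a\|_2=1$ and $\|a\|_1=O(1)$, such as a single coordinate.

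Our first result places no weak-coupling condition on the weights.

*Proposition 1.* Let $\theta$ satisfy (A) and either (S1) or (S2).

(a) Up to relabelling, $\theta$ is the only RBM of any width that satisfies the same conditions and generates $P$. All eigenvalues of $\mathcal I$ are at least $1/C$.

(b) Let $N\ge C\log J$ and $0<\delta<1$. With probability at least $1-\delta-\exp(-\sqrt{N\log J}/C)$, Algorithm 1 returns exactly $I$ hidden nodes with exactly the true edges, and

$$
\|\hat\theta-\theta\|_\infty\le C\sqrt{\log(J/\delta)/N}.
$$

(c) If $\log J=o(\sqrt N)$, then for every contrast, $\sqrt N\,a^T(\hat\theta_A-\theta_A)/\omega_N\stackrel d\to N(0,1)$ for some $\omega_N$ bounded away from $0$ and $\infty$. $\square$

To obtain the oracle variance, we consider two regimes.

**(R1)** $\log J=o(\sqrt N)$, and $\max_i\|W_{i\cdot}\|_1\cdot\max_j\|W_{\cdot j}\|_1\le16\kappa$ for a fixed $\kappa<1$. Here we put $\chi=1$.

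**(R2)** $J^5\log^2J=o(N)$, with no further condition on the weights. Here we put $\chi=J$.

Let $\gamma_N\to0$ be deterministic, with $\gamma_N\ge\chi^{5/2}\log J/\sqrt N$. We require that, with probability tending to one,

$$
\max_{(i,j)\in A}(\lambda_{ij}+\mu_{ij})\le\gamma_N\sqrt{N/\chi},\qquad
\min_{(i,j)\notin A}\mu_{ij}\ge\frac{\chi\sqrt{N\log J}}{\gamma_N}. \tag{6}
$$

By Proposition 1(b), the coefficients (5) satisfy (6) with $\gamma_N=(\chi^{5/2}\log J/\sqrt N)^{1/2}$. Thus tuning requires no knowledge of $A$.

*Proposition 2.* Assume the conditions of Proposition 1, either (R1) or (R2), and (6). Let $\eta\chi\to0$ and $K\eta\to\infty$. Under (R1), also let $K\eta=o(\log(1/\gamma_N))$. Then, for any number of spare hidden nodes:

(a) with probability tending to one, the nonzero weights of $\tilde\theta$ are exactly those of $\theta$, and $\|\tilde\theta_A-\theta_A\|_\infty\stackrel P\to0$;

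(b) for every contrast,

$$
\frac{\sqrt N\,a^T(\tilde\theta_A-\theta_A)}{\sqrt{a^T\mathcal I^{-1}a}}\stackrel d\to N(0,1).\qquad\square
$$

For a fixed network, (R2) always holds, and the tuning conditions of Wang and Klabjan imply (6). Proposition 2 then gives their conclusions for the retrained estimate, with identifiability and invertibility proved and the width unknown. Under (R1), the same conclusions hold with $e^{o(\sqrt N)}$ parameters.

Neither the sample size nor the number of private sets can be reduced.

*Proposition 3.* (a) Suppose $d$ is at least the degree required by (S1) or (S2). For large $J$, any method that recovers the graph of every network in that class with probability at least $1/2$ needs $N\ge(\log J)/C$.

(b) Proposition 1(a) fails if (S2) asks for only one private set per node, however large the hidden degrees are. One private set per node does suffice for the graph recovery in Proposition 1(b). $\square$

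## 5 Extension to Other Networks

The degree required by (S2) is exponential in $t$. Using the lower bound on the weights, we can make it linear.

**(S3)** For a fixed $t\ge2$, each $S_i$ contains two disjoint private sets of size $t$, and $\|W_{i\cdot}\|_1\ge22tB+4\log(1/\alpha)$.

*Proposition 4.* Propositions 1 and 2 hold with (S3) in place of (S2). $\square$

*Corollary 1.* There is a constant $C_*$, depending only on $\alpha$ and $B$, such that Propositions 1 and 2 hold for all networks satisfying (A) and

$$
|S_i|\ge C_*\log(2m),\qquad |S_i\cap S_{i'}|\le|S_i|/2\quad(i\ne i').\qquad\square
$$

Random choice gives exponentially many subsets of size $\lfloor J/4\rfloor$ with this overlap bound. Corollary 1 therefore includes architectures with $2^{\Omega(J)}$ hidden nodes. On each fixed architecture of this kind, the oracle property holds for *every* choice of edge weights with magnitudes in $[\alpha,B]$. For comparison, parameter counting excludes $I\ge2^J$.

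## 6 Conclusion

For separated RBMs of bounded degree, the hidden layer can be recovered from logarithmically many examples, and $L^2+AL^1$ retraining has the oracle property in growing dimension.

The results have limits. The constants come from compactness, and Algorithm 1 is not meant to be practical. Proposition 2 concerns retraining from the pilot, rather than global maximization of (4). Without weak coupling, we obtain recovery and asymptotic normality in very high dimensions, but the oracle variance only under (R2). It would also be useful to know whether the threshold in (S1) can be made polynomial in $m$.

## Supplementary Material

### A. From Binary to Real Inputs

Sigmoids of real inputs can be told apart by their poles, but an RBM is observed only on a finite cube. The first lemma closes this gap at the cost of a bounded number of coordinates.

*Lemma 1.* Let $\Omega\subset\mathbb R^n$ have at most $M$ elements, where $M\ge2$, and span a space of dimension at most $\rho$. Let $q\in\{1,2\}$. Suppose

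$$
F(v)=\sum_{\omega\in\Omega}\ell_\omega(v)e^{\omega\cdot v}
$$

vanishes on $\{0,1\}^n$, where the $\ell_\omega$ are constants if $q=1$ and affine functions if $q=2$. Then $F$ vanishes on $\{0,1\}^X\times\mathbb R^{X^c}$ for some set $X$ of at most $\rho(qM-2)$ coordinates.

*Proof.* Start with $X=\emptyset$. Whenever two frequencies $\omega,\omega'$ differ in at least one and at most $qM-2$ coordinates outside $X$, add those coordinates to $X$. This sends a nonzero vector in the span of the restricted frequencies to zero, so it happens at most $\rho$ times.

Now fix $v_X$ and collect terms whose frequencies agree on $X^c$. Distinct remaining frequencies differ in at least $qM-1$ coordinates. Fix one of them, $\omega$, with collected coefficient $\ell$. If $q=2$, also fix a coordinate $k\in X^c$. We can greedily assign to each other frequency $\omega'$ its own $q$ coordinates $j$ with $\omega'_j\ne\omega_j$, avoiding $k$. For each assigned coordinate, apply the operator

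$$
F\mapsto F|_{v_j=1}-e^{\omega'_j}F|_{v_j=0}.
$$

These operators commute, and those assigned to $\omega'$ annihilate its term. In the term of $\omega$, they multiply the slope of $\ell$ in $v_k$ by $\prod(e^{\omega_j}-e^{\omega'_j})\ne0$. If $\ell$ is constant, they multiply $\ell$ by the same product. The resulting function vanishes on the remaining cube. Hence every slope of $\ell$ is zero, and then $\ell=0$. All collected coefficients therefore vanish. $\square$

*Lemma 2.* Let $z_1,\dots,z_k$ be nonconstant real affine functions on $\mathbb R^n$, no two equal up to sign. If $\ell_0+\sum_i\ell_i\sigma(z_i)\equiv0$ with real affine $\ell_i$, then every $\ell_i$ is zero.

*Proof.* Discard terms with $\ell_i=0$, and suppose a sigmoid remains. On a generic line, $z_i=c_i+w_ix$ with $w_i\ne0$, no two $z_i$ agree up to sign, and the $\ell_i$ remain nonzero. Continue the identity to complex $x$, and choose $i$ with $|w_i|$ largest. The point $-c_i/w_i+\pi\sqrt{-1}/|w_i|$ is a pole of $\sigma(z_i)$. Another sigmoid could have this pole only if it had the same $|w_i|$ and the same $c_i/w_i$, which is excluded. A nonzero real affine function has no nonreal zero, so this pole cannot cancel. Thus no sigmoid remains, and $\ell_0=0$. $\square$

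When applying Lemma 2, we first collect terms using $\sigma(-z)=1-\sigma(z)$.

### B. The Local Models

*Lemma 3.* Consider a bias and at most $m$ hidden nodes, all adjacent to $j$, whose rows satisfy (S1).

(a) The function $g_j$ determines their parameters up to permutations and flips.

(b) The map from these parameters to $g_j$ has injective differential.

(c) The function $g_j$ depends on every coordinate $k\ne j$ in their supports.

*Proof.* Write $g_j=b+\sum_i[\zeta(z_i+a_i)-\zeta(z_i)]$. Here $a_i=W_{ij}\ne0$, and $z_i=c_i+w_i\cdot v$ involves the coordinates other than $j$.

(a) Suppose primed parameters give the same function. Exponentiate and clear denominators. The frequencies are subset sums of at most $2m$ vectors. Lemma 1, with $q=1$, $M=4^m$ and $\rho=2m$, extends the identity to real $v_{X^c}$, where $|X|+1<2m4^m$. By (S1), within each family the rows restricted to $X^c$ are nonzero and distinct up to sign.

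Fix $i$ and $v_X$, and differentiate in a coordinate of $X^c$ where $w_i$ is nonzero. By Lemma 2, the two sigmoids of node $i$ must cancel against those of a primed node $i'$ with $w'_{i'}=\pm w_i$ on $X^c$. This node is unique. Flip it if necessary to make the sign positive. Lemma 2 then gives

$$
\sigma(z_i+a_i)-\sigma(z_i)=\sigma(z'_{i'}+a'_{i'})-\sigma(z'_{i'}),
$$

and hence $z_i=z'_{i'}$ and $a_i=a'_{i'}$. Neither the match nor the flip depends on $v_X$, so the nodes agree in all coordinates. By symmetry the matching is a bijection. The visible biases then agree as well.

(b) A kernel vector gives

$$
\dot b+\sum_i[(\ell_i+\dot a_i)\sigma(z_i+a_i)-\ell_i\sigma(z_i)]=0,\qquad \ell_i=\dot c_i+\dot w_i\cdot v.
$$

After clearing denominators, the frequencies are $\sum_ip_iw_i$ with $p_i\in\{0,1,2\}$. Lemma 1 applies with $q=2$, $M=3^m$ and $\rho=m$, and again $|X|+1<2m4^m$. Lemma 2, applied for every $v_X$, shows that the vector is zero.

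(c) Otherwise, substituting $1-v_k$ for $v_k$ leaves $g_j$ unchanged. This substitution shifts the hidden biases and negates column $k$, so it preserves (S1). By (a), each new row is an old row up to sign. The new row $i$ differs from $W_{i\cdot}$ in at most one coordinate, so (S1) forces it to equal $W_{i\cdot}$. Thus $W_{ik}=0$ for all $i$, a contradiction. $\square$

*Lemma 4.* Consider nodes $u=\zeta(c+w\cdot v)$ with support exactly $S$, where $|S|\ge4^t+2t+1$ and $t\ge2$. Let $T_1,T_2\subset S$ be disjoint $t$-sets.

(a) $\Delta_Tu\not\equiv0$ whenever $T\subset S$ and $2\le|T|\le2t+1$.

(b) The pair $(\Delta_{T_1}u,\Delta_{T_2}u)$ determines $(c,w)$ up to a flip.

(c) The map from $(c,w)$ to this pair has injective differential.

*Proof.* For $y\in\{0,1\}^T$, let $z_y$ be $c+w\cdot v$ with $v_T=y$. Then

$$
\Delta_Tu=\sum_y(-1)^{|T|-|y|}\zeta(z_y).
$$

The functions $z_y$ differ by constants. Since no weight vanishes, a unique $y^*$ gives the smallest one, and its term survives when equal terms are collected. Also, $\exp(\Delta_Tu)$ is a ratio of two polynomials of degree $2^{|T|-1}$ in $\exp(w_{S\setminus T}\cdot v_{S\setminus T})$. Below, $X^c$ is the complement of $X$ in $S\setminus T$.

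(a) Suppose $\Delta_Tu=0$. Lemma 1, with $q=1$, $M=4^t+1$ and $\rho=1$, gives $|X|\le4^t-1<|S\setminus T|$. Differentiating in a coordinate of $X^c$ contradicts Lemma 2, because the term of $y^*$ survives.

(b) Suppose $\Delta_Tu=\Delta_Tu'$ with $|T|=t$. Exponentiate and clear denominators. Lemma 1, with $q=1$, $M=(2^{t-1}+1)^2$ and $\rho=2$, gives $|X|\le4^t-2$. Differentiate in a coordinate of $X^c$. Lemma 2 forces $w'=\pm w$ on $X^c$. A flip does not change $\Delta_Tu'$, so we may take the sign to be positive.

By Lemma 2 again, the smallest arguments on the two sides agree: $\min_yz_y=\min_yz'_y$ for every $v_X$. Hence $w'=w$ on all of $S\setminus T$. Apply this to $T_1$ and $T_2$. The two flips agree because $S\setminus(T_1\cup T_2)$ is nonempty. Thus $w'=w$, and equality of the minima gives $c'=c$.

(c) A kernel vector gives $\Delta_T[\ell\,\sigma(c+w\cdot v)]=0$ for $T=T_1,T_2$, where $\ell=\dot c+\dot w\cdot v$. Clear denominators. Lemma 1, with $q=2$, $M=2^t+1$ and $\rho=1$, gives $|X|\le2^{t+1}<|S\setminus T|$. By Lemma 2, $\ell$ vanishes whenever $v_T=y^*$. Thus $\dot w$ vanishes outside $T_1$ and outside $T_2$. It follows that $\dot w=0$, and then $\dot c=0$. $\square$

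The next lemma makes these statements uniform.

*Lemma 5.* Assume (A) and either (S1) or (S2).

(a) Let $2\le|T|\le t+1$. If $T$ lies in some $S_i$, then $\|\Delta_Tf\|_\infty\ge1/C$. Otherwise $\Delta_Tf=0$.

(b) In a local model of Algorithm 1, suppose $\xi\in\Xi$ and $\|\hat Y-Y(\xi)\|\le\epsilon$, where $N^{-1/2}\le\epsilon\le1/C$. Then the fit has the same number of nodes and the same supports as $\xi$, and

$$
\hat\xi-\xi=Y'(\xi)^+(\hat Y-Y(\xi))+O(\epsilon^2),\qquad \|Y'(\xi)^+\|\le C. \tag{7}
$$

*Proof.* Up to renaming coordinates, there are finitely many local models. Each $\Xi$ is a finite disjoint union of compact pieces, indexed by the number of nodes and their supports.

(a) The second claim follows from (1). Under (S1), the first follows from Lemma 3(c) and compactness. Under (S2), let $T'$ be a private $t$-set of node $i$, and put $u_i=\zeta(c_i+W_{i\cdot}v)$. Then

$$
2^t\|\Delta_Tf\|_\infty\ge\|\Delta_{T\cup T'}f\|_\infty=\|\Delta_{T\cup T'}u_i\|_\infty.
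$$

Lemma 4(a) and compactness bound the last expression below.

(b) Let $\operatorname{dist}$ be Euclidean distance minimized over relabellings and truncated at one. It equals one when the supports cannot be matched. We claim that

$$
\operatorname{dist}(\xi,\xi')\le C\|Y(\xi)-Y(\xi')\|\quad\text{on }\Xi.
$$

Otherwise, take convergent sequences of pairs along which the ratio of $\|Y(\xi)-Y(\xi')\|$ to the distance tends to zero. By Lemma 3(a) or 4(b), and the sign convention, the two limits agree after relabelling. A subsequence of the normalized differences then converges to a unit vector in the kernel of $Y'$. This contradicts Lemma 3(b) or 4(c).

The least-squares solution satisfies $\|Y(\bar\xi)-Y(\xi)\|\le C\epsilon$. It therefore has the correct supports, and $\|\bar\xi-\xi\|\le C\epsilon$. By compactness, $(Y')^+$ is bounded and Lipschitz on each piece. Taylor expansion of (3) gives (7). $\square$

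### C. Proof of Proposition 1

**Recovering the graph.** Put $r=\sqrt{\log J/N}$ and

$$
\epsilon=N^{-1/2}+\max_{|V|\le3md}\|\hat P_V-P_V\|_\infty .
$$

Hoeffding's inequality and a union bound give

$$
\Pr(\epsilon>N^{-1/2}+x)\le2(2J+1)^{3md}e^{-2Nx^2}. \tag{8}
$$

Since $|g_j|\le B_0+mB$, every cell of these marginals has probability at least $1/C$. For small $\epsilon$, their logarithms are therefore estimated within $C\epsilon$.

If $V\supseteq V_j$, then $\Delta_j\log P_V=g_j$. It follows that the population version of (2) equals $\|\Delta_Tf\|_\infty$. Indeed, fix $j\in T$. The choice $V=T\cup U\cup V_j$ gives the lower bound for every $U$, and the choice $U=V_j$ gives the upper bound.

Take $r$ small and consider the event $\epsilon\le\sqrt r/C$. By (8), its complement has probability at most $\exp(-\sqrt{N\log J}/C)$ once $N\ge C\log J$. On this event, Lemma 5(a) shows that a tested set is linked exactly when it lies in some $S_i$. In particular, $\hat V_j=V_j$ and $\|\hat g_j-g_j\|_\infty\le C\epsilon$.

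Under (S1), Lemma 5(b) now shows that Step 2 returns every true node exactly once.

Under (S2), we have $L(T)=\bigcup_{S_i\supseteq T}S_i$. Every such set contains a support, and every support equals $L(T)$ for a private $T$. No support contains another, since it would then contain the other's private set. The minimal sets $L(T)$ are thus exactly the supports. This argument, like Lemma 5(a), uses only one private set per node. For a private $T\subset S_i$ we have $\Delta_Tf=\Delta_Tu_i$, so Lemma 5(b) applies to the fits in Step 3.

In both cases, (7) and Step 4 give $\|\hat\theta-\theta\|_\infty\le C\epsilon<\alpha$. Together with (8), this proves (b). Letting $N\to\infty$ for a fixed network proves the uniqueness in (a).

**Linearizing the pilot.** For $x\in\{0,1\}^{V_j\setminus\{j\}}$, define

$$
\psi_{j,x}(v)=\mathbf 1\{v_{V_j\setminus\{j\}}=x\}\left(\frac{v_j}{P_{V_j}(1,x)}-\frac{1-v_j}{P_{V_j}(0,x)}\right).
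$$

Write $\hat E$ for the sample mean. Expansion of the logarithm gives $\hat g_j(x)-g_j(x)=\hat E\psi_{j,x}+O(\epsilon^2)$. Hence, on the event above, (7) and Step 4 yield

$$
\|\hat\theta_A-\theta_A-\hat E\phi\|_\infty\le C\epsilon^2,\qquad\phi=\Lambda\psi. \tag{9}
$$

The matrix $\Lambda$ is deterministic and has bounded entries. Each row and column has boundedly many nonzero entries, because each parameter is computed from tables within a bounded graph distance.

Moreover, $\Lambda\,\partial g/\partial\theta_A=\mathrm{Id}$. This follows from $(Y')^+Y'=\mathrm{Id}$ and the fact that Step 4 is exact on population values. Let $s=\nabla_A\log P(v|\theta)$ be the score, whose entries lie in $[-1,1]$. Differentiating the marginal probabilities gives $E[\psi s^T]=\partial g/\partial\theta_A$.

Each $\psi_{j,x}$ is bounded and has mean zero given all coordinates other than $j$. It is therefore uncorrelated with $\psi_{k,x'}$ unless $j\in V_k$. The covariance matrix of $\psi$ thus has bounded absolute row sums, whatever the strength of the coupling. We conclude that

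$$
E\phi=0,\qquad\|\phi\|_\infty\le C,\qquad E[\phi\phi^T]\preceq C\,\mathrm{Id},\qquad E[\phi s^T]=\mathrm{Id}. \tag{10}
$$

For a unit vector $a$, Cauchy–Schwarz gives

$$
1\le\operatorname{Var}(a^T\phi)\cdot a^T\mathcal Ia\le C\,a^T\mathcal Ia.
$$

This completes (a). Since $a^T\mathcal Ia\le\|a\|_1^2$, it also shows that $\omega_N^2=\operatorname{Var}(a^T\phi)$ is bounded above and below for a contrast. Finally, $\epsilon^2=O_P(\log J/N)$ by (8). Part (c) follows from (9) and the central limit theorem for bounded triangular arrays. $\square$

### D. Proof of Proposition 2

Let $\nu$ index any parameter, including a zero weight or a parameter of a spare node. Consider perturbations of $\theta$ supported on $A$. The function $\partial_\nu f$ is then one of $v_j$, $\sigma(c_i+W_{i\cdot}v)$ and $v_j\sigma(c_i+W_{i\cdot}v)$. It involves at most $d+1$ visible coordinates and at most $d+1$ parameters in $A$.

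*Lemma 6.* Assume (R1), and let $x$ be supported on $A$ with $\|x\|_\infty\le1$. For $|y|\le1/C$, the first two derivatives of $y\mapsto E_{\theta+yx}[\partial_\nu f_{\theta+yx}]$ are bounded by $C$, uniformly in $\nu$.

*Proof.* For $|y|\le1/C$, the coupling bound holds with a fixed $\kappa'<1$ in place of $\kappa$. Given a function $F(y,v)$, half a Gibbs sweep produces

$$
F^+(y,h)=E_{\theta+yx}[F(y,v)\mid h]=\bar F(y,p),\qquad p_j=\sigma(b_j+W_{\cdot j}^Th).
$$

Here $\bar F$ is the multilinear extension of $F$, and the parameters are those of $\theta+yx$. At a fixed $y$, put

$$
n_1=\sum_j\|\Delta_jF\|_\infty,\qquad n_2=\sum_{j\ne k}\|\Delta_j\Delta_kF\|_\infty,\qquad n_3=\sum_j\|\partial_y\Delta_jF\|_\infty.
$$

The derivatives of $\bar F$ in $p$ are bounded by the corresponding differences of $F$. The differences of $F^+$ are bounded by its derivatives on $[0,1]^I$. Also $|\partial p_j/\partial h_i|\le|W_{ij}|/4$, and each $p_j$ depends on boundedly many variables and has bounded second derivatives. With $\beta=\max_j\|W_{\cdot j}\|_1/4$, the chain rule gives

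$$
n_1^+\le\beta n_1,\qquad n_2^+\le\beta^2n_2+Cn_1,\qquad n_3^+\le\beta n_3+C(n_1+n_2),
$$

$$
\|\partial_yF^+\|_\infty\le\|\partial_yF\|_\infty+Cn_1,\qquad
\|\partial_y^2F^+\|_\infty\le\|\partial_y^2F\|_\infty+C(n_1+n_2+n_3).
$$

The other half sweep satisfies the same bounds with $\beta'=\max_i\|W_{i\cdot}\|_1/4$, and $\beta\beta'\le\kappa'$.

Start from $F=\partial_\nu f_{\theta+yx}$, for which all five quantities are bounded. Along the iteration, $n_1$, then $n_2$, then $n_3$ decay geometrically. The first two $y$-derivatives of all iterates are therefore bounded by $C$. The iterates converge pointwise to the required expectation. This limit is smooth in $y$, and the bounds pass to it through difference quotients. $\square$

**Expanding the gradient.** Let $\|\cdot\|$ be the maximum norm under (R1) and the Euclidean norm under (R2). Since $|A|\le CJ$, we have $\|x\|\le C\sqrt\chi\|x\|_\infty$ on $\mathbb R^A$. For small $x$ supported on $A$,

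$$
\partial_\nu l(\theta+x)=(\hat E-E_\theta)\partial_\nu f_{\theta+x}+(E_\theta-E_{\theta+x})\partial_\nu f_{\theta+x}.
$$

The first term is $O(\epsilon)$ for every $\nu$. As a vector on $A$, it differs from $\hat Es$ by at most $C\epsilon\|x\|$, because each parameter affects boundedly many of its entries.

The second term vanishes at $x=0$, where its Jacobian on $A$ is $-\mathcal I$. Along the segment from $0$ to $x$, its first and second derivatives are at most $C\|x\|_1$ and $C\|x\|_1^2$, by direct differentiation. Under (R1), Lemma 6 replaces $\|x\|_1$ by $\|x\|_\infty$. In both regimes, we obtain $\|\mathcal I\|\le C\chi$ and

$$
|\partial_\nu l(\theta+x)|\le C(\epsilon+\sqrt\chi\|x\|)\quad\text{for every }\nu, \tag{11}
$$

$$
\|\nabla_Al(\theta+x)-\hat Es+\mathcal Ix\|\le C(\epsilon\|x\|+\chi^{3/2}\|x\|^2). \tag{12}
$$

Let $Q=\mathrm{Id}-\eta\mathcal I$. Since $\mathcal I$ is symmetric, its spectral norm is also at most $C\chi$. Proposition 1(a) then gives $\|Q\|_2\le1-\eta/C$ for large $N$. Define

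$$
G=\max_{0\le k\le K}\|Q^k\|+\eta\sum_{k<K}\|Q^k\|.
$$

Under (R2), $G\le C$. Under (R1), $G\le e^{CK\eta}$ for large $N$. Writing $\gamma=\gamma_N$, in either case $G^p\gamma\to0$ for every fixed $p$.

**Preserving the graph.** With probability tending to one, the pilot has the correct graph, (6) and (9) hold, and $\epsilon\le\gamma^{-1/8}r$. We work on this event.

Let $e_k$ be the error of the $k$-th iterate on $A$. We have $\|e_0\|+\|\hat Es\|\le C_0\sqrt\chi\epsilon$ for a constant $C_0$. We show by induction that, for $k\le K$, all coordinates outside $A$ are zero and

$$
\|e_k\|\le(C_0+1)G\sqrt\chi\,\epsilon. \tag{13}
$$

The right side is at most $CG\gamma^{7/8}$, which tends to zero.

Suppose the claim holds up to step $k$. By (11) and (6), the gradient at a weight outside $A$ has magnitude at most

$$
CG\chi\epsilon<\chi r/\gamma\le\mu_{ij}/N.
$$

Soft-thresholding therefore leaves that weight at zero. The bias of a spare node has zero gradient.

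On $A$, the two penalties move each coordinate by at most $C\eta\gamma/\sqrt{N\chi}$. By (12),

$$
e_{k+1}=Qe_k+\eta\hat Es+\eta R_k,\qquad
\|R_k\|\le C\left(G^2\chi^{5/2}\epsilon^2+\frac\gamma{\sqrt N}\right)\le\frac{CG^2\gamma^{3/4}}{\sqrt N}.
$$

When this recursion is unrolled, the remainders contribute at most $CG^3\gamma^{3/4}/\sqrt N=o(N^{-1/2})$. The other terms contribute at most $C_0G\sqrt\chi\epsilon$. Since $\epsilon\ge N^{-1/2}$, the induction closes. True weights have magnitude at least $\alpha$, so (13) proves (a).

**The limiting distribution.** Substituting (9) into the unrolled recursion costs at most $CG\sqrt\chi\epsilon^2=o(N^{-1/2})$. Thus, for a contrast $a$,

$$
a^Te_K=u^T\hat Es+(Q^Ka)^T\hat E\phi+o_P(N^{-1/2}),\qquad
u=\eta\sum_{k<K}Q^ka=\mathcal I^{-1}(\mathrm{Id}-Q^K)a.
$$

By (10), the second term has mean zero and variance at most $C\|Q^K\|_2^2/N=o(1/N)$. For the first term,

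$$
\operatorname{Var}(u^Ts)=a^T\mathcal I^{-1}(\mathrm{Id}-Q^K)^2a=(1+o(1))\,a^T\mathcal I^{-1}a.
$$

This is bounded below, because $a^T\mathcal I^{-1}a\ge(a^T\mathcal Ia)^{-1}\ge\|a\|_1^{-2}$. Finally,

$$
|u^Ts|=\Big|a^T\eta\sum_{k<K}Q^ks\Big|\le CG\sqrt\chi=o(\sqrt N).
$$

Lindeberg's theorem proves (b). $\square$

### E. Proof of Proposition 3

(a) Take $\lfloor J/d\rfloor$ disjoint blocks of $d$ visible nodes. For each block, consider the RBM with zero biases and a single hidden node, with weight $\alpha$ on each node of the block. These networks belong to the class. Each has Kullback–Leibler divergence at most $d\alpha$ from the uniform distribution, since its function $f$ has range at most $d\alpha$. By Fano's inequality, the average probability of finding the block is at most $(Nd\alpha+\log2)/\log\lfloor J/d\rfloor$.

(b) Let $z$ be an affine function with positive weights on arbitrarily many coordinates other than $1,2,3$. For $a,a'>0$, take three hidden nodes with inputs

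$$
z+av_1+a'v_2,\qquad z+av_2+a'v_3,\qquad z+av_3+a'v_1.
$$

Each has a private pair. Their total contribution to $f$ is

$$
\begin{aligned}
3\zeta(z)&+(v_1+v_2+v_3)[\zeta(z+a)+\zeta(z+a')-2\zeta(z)]\\
&+(v_1v_2+v_2v_3+v_3v_1)[\zeta(z+a+a')-\zeta(z+a)-\zeta(z+a')+\zeta(z)].
\end{aligned}
$$

This is symmetric in $a$ and $a'$. When $a\ne a'$, exchanging them gives a different network with the same distribution. When $a=a'$, the direction $(1,-1)$ in $(a,a')$ lies in the kernel of the Fisher information. The claim about graph recovery was established in Section C. $\square$

### F. Proofs of Proposition 4 and Corollary 1

The degree bound in (S2) was used only in Lemma 4. It therefore suffices to prove that lemma for nodes with $\alpha\le|w_j|\le B$ on $S$ and $\|w\|_1\ge22tB+4\log(1/\alpha)$. The idea is to read off the weights at a vertex where the node is saturated.

Fix a vertex $x$, and put $z=c+w\cdot x$. Let $a_j=\pm w_j$ be the change in $z$ when coordinate $j$ is switched. For $|T|=k\ge2$, suppose $q=2^ke^{z+kB}\le1/4$. The series for $\log(1+e^z)$ gives

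$$
\log|\Delta_Tu(x)|=z+\sum_{j\in T}\log|e^{a_j}-1|+\log(1+E_T), \tag{14}
$$

$$
E_T=\sum_{n\ge2}\frac{(-1)^{n-1}}n e^{(n-1)z}\prod_{j\in T}\sum_{p=0}^{n-1}e^{pa_j}.
$$

The $n$-th term and each of its first partial derivatives in $(z,a_T)$ are bounded by $n^ke^{(n-1)(z+kB)}\le q^{n-1}$. Hence $|E_T|\le1/3$, and $\log(1+E_T)$ and each of its first partial derivatives are bounded by $2q$.

After a flip, some vertex has $z\le-\|w\|_1/2\le-11tB$. There $q\le1/4$ for every $k\le2t+1$, which proves Lemma 4(a).

For parts (b) and (c), put $Z=5tB+\log(1/\alpha)$. We first find a vertex that saturates two given nodes at once. Ball's plank theorem (1991) states the following. Given norm-one functionals $\varphi_i$ on a finite-dimensional real normed space, reals $m_i$, and positive $p_i$ with sum one, some $y$ in the unit ball satisfies $|\varphi_i(y)-m_i|\ge p_i$ for all $i$.

Apply this with the maximum norm and $p_1=p_2=1/2$. It gives a point of $[0,1]^S$ where $|z|\ge\|w\|_1/4$ and $|z'|\ge\|w'\|_1/4$. The polytope of points in $[0,1]^S$ with the same values of $z$ and $z'$ has a vertex with at most two fractional coordinates. Rounding them changes each value by at most $B$. After flips, we obtain a vertex $x$ of the cube with $z,z'\le-Z$.

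For $j\in S$, let $x^j$ be $x$ with coordinate $j$ switched, and choose $T(j)\in\{T_1,T_2\}$ not containing $j$. The pair $(\Delta_{T_1}u,\Delta_{T_2}u)$ determines

$$
H_0=\log|\Delta_{T_1}u(x)|,\qquad H_j=\log|\Delta_{T(j)}u(x^j)|-\log|\Delta_{T(j)}u(x)|.
$$

At all these vertices, $q\le q_0:=2^te^{-Z+(t+1)B}\le\alpha/(36t(t+1))$. By (14),

$$
H_0=z+\sum_{j\in T_1}\log|e^{a_j}-1|+R_0,\qquad H_j=a_j+R_j.
$$

Each remainder is at most $4q_0$ in magnitude, and its gradient in $(z,a)$ has $\ell_1$-norm at most $6(t+1)q_0\le\alpha/(6t)$.

If two nodes have the same $H$, then $|a_j-a'_j|\le8q_0<2\alpha$, so $a_j$ and $a'_j$ have the same sign. Both parameter vectors then lie in the convex region given by these signs, $z\le-Z$ and $\alpha\le|a_j|\le B$. On this region, the derivative of $\log|e^{a_j}-1|$ is at most $2/\alpha$ in magnitude. The leading part of $H$ therefore has an inverse with Lipschitz constant at most $1+2t/\alpha\le3t/\alpha$. It follows that

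$$
\|H(z,a)-H(z',a')\|_\infty\ge\frac\alpha{6t}\|(z,a)-(z',a')\|_\infty.
$$

The same derivative bounds show that the differential of $H$ is injective. This proves parts (b) and (c) of Lemma 4, and hence Proposition 4. $\square$

For Corollary 1, put $t=2+\lfloor\log_{3/2}m\rfloor$. For large enough $C_*$, the norm bound in (S3) holds and $|S_i|\ge4t$.

Consider any subset $U\subseteq S_i$ with $|U|\ge3|S_i|/4$. Every other support contains at most two thirds of $U$. Choose any element of $U$; fewer than $m$ other supports contain it. By averaging, we can repeatedly add an element of $U$ that lies in at most two thirds of the other supports still containing all chosen elements. After at most $t-1$ additions, none remains. Thus $U$ contains a private set, which we pad to size $t$.

Apply this first to $U=S_i$, and then to the complement in $S_i$ of the set just found. This gives two disjoint private sets, so (S3) holds. $\square$
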